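# Learning from an Effect: A Short Proof of the Sober–Steel No-Go Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sober and Steel proved that if a composite of finitely-valued causes screens-off two effects from each other, then a component cause fails to do so, provided that non-degeneracy, weak influence, and ordinal invariance hold. Their proof expands a double sum over pairs of states, as in the usual proof of Chebyshev's order inequality. We prove the same theorem, under the same assumptions, from Bayes' theorem and the law of total probability. Learning that one effect has occurred moves probability from some states of the omitted cause to others. Ordinal invariance makes every state that gains more favourable to the second effect than every state that loses, or every one less favourable, so the probability of the second effect must change. The final comparison is a classical one from the theory of monotone likelihood ratios. The argument also shows that ordinal invariance can be weakened to a condition that compares only the states that gain with those that lose.

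- 1 *Introduction*
- 2 *Non-degeneracy, Influence, and Ordinal Invariance*
- 3 *The No-Go Theorem for Two Causes*
- 4 *Allowing Several Causes, and Weakening Ordinal Invariance*
- 5 *Examples Illustrating Theorems 1 and 2*
- 6 *Covariance and Conditioning: Differences and Debts*
- *Appendix*

## 1 Introduction

A baker puts two loaves in an oven. Whether each loaf burns depends on the dough and on the oven's setting, and once both of these are specified, what happens to one loaf tells you nothing about the other. Dough and setting together *screen-off* the two outcomes.

Now suppose that you know which dough was used, but not the setting, and you are told that the first loaf burnt. You will move some of your confidence from the settings at which that loaf was unlikely to burn to those at which it was likely to. If the settings that are worse for the first loaf are also worse for the second, you will thereby become more confident that the second loaf burnt. So the dough alone does not screen-off.

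Sober and Steel ([2013], Theorem 6 and Corollary 3) established a general result of this kind. Suppose that all combinations of causes are possible and that, at some state of a given component, the remaining causes make a difference to one effect and rank their states in the same way (or in the opposite way) for the other. Then the composite cause and that component cannot both screen-off. They use this no-go theorem to argue that finding an incomplete cause that screens-off is not evidence that complete causes must do so.

Their proof is algebraic. Our aim is to show that the reasoning about the loaves is already a proof of the full theorem. It needs one displayed equation, and it invokes no correlation inequality. Section 6 compares the two proofs and identifies the older ideas on which ours draws.

## 2 Non-degeneracy, Influence, and Ordinal Invariance

Let $C_1$ and $C_2$ be causes, each with finitely many states, and let $E_1$ and $E_2$ be discrete effects. None of these variables need be dichotomous, and the causes need not be independent. A variable $X$ *screens-off* $E_1$ from $E_2$ when

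$$Pr(E_1=j \,\&\, E_2=j' \mid X=x)=Pr(E_1=j\mid X=x)\,Pr(E_2=j'\mid X=x)$$

for all $j$ and $j'$, and all $x$ of positive probability.¹ The first assumption concerns the causes alone.

**Non-degeneracy (n-D):** Every combination of states of the causes has positive probability.

The other two assumptions concern one state $g$ of $C_1$, one state $j$ of $E_1$, and one state $j'$ of $E_2$. Given such a triple, we write $A$ for the event $E_1=j$, $B$ for the event $E_2=j'$, and $h$ for the event $C_2=h$, and we put

$$P(\,\cdot\,)=Pr(\,\cdot\mid C_1=g).$$

By n-D, $P$ is well-defined and $P(h)>0$ for every state $h$ of $C_2$.

**Weak influence (w-I):** $P(A\mid h)$ is not the same for all $h$.

**Ordinal invariance (OI):** Either

$$P(A\mid h)>P(A\mid h')\ \Rightarrow\ P(B\mid h)>P(B\mid h')\quad\text{for all } h,h',$$

or

$$P(A\mid h)>P(A\mid h')\ \Rightarrow\ P(B\mid h)<P(B\mid h')\quad\text{for all } h,h'.$$

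These are Sober and Steel's conditions in shorter notation. In their terminology, w-I says that $g$ is a revelatory state for the influenced state $j$, and OI is ordinal invariance relative to $(C_1,C_2,g,j,j')$. Notice that OI places no constraint on two states that give $A$ the same probability, and that the conditional probabilities of the effects may equal 0 or 1.

> ¹ Sober and Steel define screening-off by an equality of conditional probabilities. This agrees with the product form whenever those probabilities are defined (see their footnote 1), and the product form is what their proof uses. The failure of screening-off that we derive is a failure in both senses. As in their proof, influence is expressed in terms of conditional probabilities.

## 3 The No-Go Theorem for Two Causes

**Theorem 1 (Sober and Steel's Theorem 6)**

Let $C_1$ and $C_2$ be common causes of $E_1$ and $E_2$ that satisfy n-D, and suppose that w-I and OI hold at some triple $(g,j,j')$. If $(C_1,C_2)$ screens-off $E_1$ from $E_2$, then $C_1$ does not.

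**Proof**

By w-I and n-D we have $P(A)>0$, so we may condition on $A$. Call $h$ a *gainer* if $P(h\mid A)>P(h)$, and a *loser* if $P(h\mid A)<P(h)$. By Bayes' theorem, the gainers are the states with $P(A\mid h)>P(A)$ and the losers are those with $P(A\mid h)<P(A)$. So, by w-I, some state gains or loses. Since the probabilities sum to 1 both before and after conditioning, the gains and the losses have the same total, $m>0$.

Screening-off by $(C_1,C_2)$ gives $P(A\,\&\,B\,\&\,h)=P(A\,\&\,h)\,P(B\mid h)$. Divide by $P(A)$, sum over $h$, and subtract $P(B)=\sum_h P(h)P(B\mid h)$:

$$P(B\mid A)-P(B)=\sum_h\big[P(h\mid A)-P(h)\big]\,P(B\mid h).\tag{1}$$

The right-hand side is $m$ times the difference between two weighted averages of $P(B\mid h)$, one over the gainers and one over the losers. Each gainer has a larger $P(A\mid h)$ than each loser. So, by OI, the numbers in the first average all lie above those in the second, or all lie below them. Hence $P(B\mid A)\neq P(B)$, and $C_1$ fails to screen-off. □

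The proof does not use the direction of any causal arrow. It therefore applies equally when $C_1$ and $C_2$ are intermediate links in a chain that runs from $E_2$ to $E_1$.

## 4 Allowing Several Causes, and Weakening Ordinal Invariance

Sober and Steel's no-go results for several causes and for dichotomous causes follow at once. The details for this section are in the Appendix.

**Corollary 1 (Their Corollary 3)**

Let $C_1,\dots,C_n$, with $n\ge 2$, be finitely-valued common causes of $E_1$ and $E_2$ that satisfy n-D. Suppose that, for each $i$, w-I and OI hold at some triple $(g_i,j_i,j_i')$ when $C_i$ takes the role of $C_1$ and the composite of the other causes takes the role of $C_2$. If $(C_1,\dots,C_n)$ screens-off $E_1$ from $E_2$, then no $C_i$ does.

**Corollary 2 (Their Theorem 4)**

Let $C_1$ and $C_2$ satisfy n-D, with $C_2$ dichotomous. Suppose that, at some state of $C_1$, switching $C_2$ changes the probability of a state of $E_1$ and of a state of $E_2$. If $(C_1,C_2)$ screens-off $E_1$ from $E_2$, then $C_1$ does not. If these assumptions also hold with the causes interchanged, then neither does $C_2$.

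The proof of Theorem 1 never compares two gainers with each other, or two losers. It uses OI only to obtain the following condition.

**Separation (Sep):** The values of $P(B\mid h)$ at the states with $P(A\mid h)>P(A)$ all lie strictly above, or all lie strictly below, its values at the states with $P(A\mid h)<P(A)$.

**Theorem 2 (Separation in place of ordinal invariance)**

Suppose that n-D holds, that w-I and Sep hold at some triple $(g,j,j')$, and that $(C_1,C_2)$ screens-off $E_1$ from $E_2$. Let $m$ be the total probability gained by the gainers, and let $\delta$ be the least distance between the value of $P(B\mid h)$ at a gainer and its value at a loser. Then

$$|P(B\mid A)-P(B)|\ \ge\ m\delta\ >\ 0,$$

so $C_1$ fails to screen-off. Moreover, $P(B\mid A)>P(B)$ precisely when the gainers' values are the higher ones.

Unlike OI, Sep depends on how probable the states of $C_2$ are, since these probabilities determine $P(A)$. What OI guarantees is that Sep holds however they are assigned.

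## 5 Examples Illustrating Theorems 1 and 2

Return to the baker, and suppose that the dough is known and that the oven has three equiprobable settings. Let $A$ and $B$ be the burning of the first and the second loaf, with the probabilities shown in Table 1. Both w-I and OI hold, and $P(A)=1/3$.

**Table 1.** The effect of learning that the first loaf burnt

| | $h=1$ | $h=2$ | $h=3$ |
|---|---|---|---|
| $P(A\mid h)$ | 0.1 | 0.4 | 0.5 |
| $P(B\mid h)$ | 0.1 | 0.2 | 0.9 |
| $P(h\mid A)-P(h)$ | −7/30 | 2/30 | 5/30 |

Learning $A$ moves $m=7/30$ of the probability out of setting 1, where $B$ has probability 0.1, and into settings 2 and 3, where the weighted average is 0.7. The probability of $B$ thus rises by $(7/30)(0.6)=0.14$, from 0.40 to 0.54.

Equation (1) also explains what can happen when OI fails. In the first row of Sober and Steel's Tables 1 and 2, the values of $P(A\mid h)$ are $0.2, 0.3, 0.4$ and those of $P(B\mid h)$ are $0.2, 0.4, 0.3$. They observe that $A$ and $B$ are independent when the three states have probabilities $1/9, 4/9, 4/9$. We can see why. States 1 and 2 each lose $2/45$, so the losers' average is $(0.2+0.4)/2=0.3$, which is exactly the value at the sole gainer.

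However, if state 1 is at least as probable as state 3, then $P(A)\le 0.3$ and state 1 is the only loser. Sep now holds, and Theorem 2 shows that $C_1$ cannot screen-off, although Theorem 1 does not apply to this row.

Two earlier conditions bear comparison with Sep. Both were introduced to extend Reichenbach's ([1956]) derivation of a correlation from a dichotomous common cause. Hofer-Szabó and Rédei ([2004]) require that every two states be strictly ordered, in the same way, by $P(A\mid h)$ and $P(B\mid h)$. This implies OI. Mazzola ([2012]) requires instead that each state raise the probabilities of both $A$ and $B$, or lower both. This implies Sep, with $P(B)$ lying between the two groups of values. But Mazzola's condition does not follow from OI: in Table 1, setting 2 raises the probability of $A$ and lowers that of $B$. Sep covers both conditions.

## 6 Covariance and Conditioning: Differences and Debts

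The only published proof of Theorem 1 that we know is Sober and Steel's. With its bookkeeping removed, it rests on the identity

$$P(A\,\&\,B)-P(A)P(B)=\tfrac12\sum_{h,h'}P(h)P(h')\big[P(A\mid h)-P(A\mid h')\big]\big[P(B\mid h)-P(B\mid h')\big],\tag{2}$$

which holds when the composite cause screens-off. The same identity is used for common cause systems (see Mazzola [2017], Lemma 1). One could shorten the presentation by citing the law of total covariance and a strict form of Chebyshev's order inequality. But that inequality contains the whole difficulty, and its standard proof is again the double sum (Steele [2004]; Jakubowski [2020], who also treats the case of equality).

A proof by way of (2) must express screening-off as a quadratic equation, introduce a second copy of the cause, produce the double sum, and verify by expansion that it equals the covariance. Only then can it examine signs. The proof in Section 3 omits those steps. Equation (1) is the law of total probability, written once before and once after learning $A$. It runs over single states and is linear in $P(B\mid h)$, and its left-hand side is the very quantity that screening-off requires to vanish. Strictness, ties, and the two directions of OI are all settled by one comparison of averages.

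That comparison is not ours. Dividing a space according to which of two distributions is larger, and comparing a function's values on the two parts, is how Lehmann shows that a monotone likelihood ratio makes expectations monotone (Lehmann and Romano [2005], Lemma 3.4.2; see also Khan [1991]). It is also the idea behind the familiar single-sum proof of Chebyshev's inequality, in which one factor of the covariance is centred and a suitable constant is subtracted from the other. In our proof, Bayes' theorem does the work of the centring, and no constant has to be chosen. Milgrom ([1981]) is a standard source for the link between likelihood ratios and shifts in a posterior distribution. When $C_2$ is dichotomous, the reasoning reduces to Shogenji's ([2003]) point that probabilistic support is transitive under screening-off.

So we claim no new inequality. Our contribution is the observation that these elementary ideas, applied directly to the definition of screening-off, prove the no-go theorem in full. They also show why it is true. When the composite cause screens-off, one effect bears on the other only by redistributing probability among the states of the omitted cause. Weak influence ensures that some probability moves, and ordinal invariance ensures that the consequences do not cancel.

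## Appendix: Proofs of Corollaries 1 and 2 and Theorem 2

**Proof of Corollary 1**

Fix $i$, and let $D$ be the composite of the causes other than $C_i$. The states of $(C_i,D)$ are exactly those of $(C_1,\dots,C_n)$. So the pair $(C_i,D)$ satisfies n-D and screens-off $E_1$ from $E_2$. Theorem 1, applied to this pair at $(g_i,j_i,j_i')$, shows that $C_i$ does not screen-off.

Sober and Steel's hypotheses imply ours. Their influence condition for $C_i$ supplies two states of $D$ that give $E_1=j_i$ different probabilities when $C_i=g_i$, which is w-I. Their invariance condition for $C_i$ is OI for the pair $(C_i,D)$. □

**Proof of Corollary 2**

Let $g$, $j$, and $j'$ be the states that the hypothesis supplies. Label the two states of $C_2$ so that $P(A\mid 1)>P(A\mid 0)$. Then w-I holds. Since $P(B\mid 1)\neq P(B\mid 0)$ and there is no other pair of states to compare, OI holds too. Now apply Theorem 1. For the last claim, apply it again with the causes interchanged. □

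**Proof of Theorem 2**

The proof of Theorem 1 establishes $m>0$ and Equation (1) without using OI. Suppose that the gainers' values of $P(B\mid h)$ are the higher ones. Let $b$ be the least of them, and let $a$ be the greatest value at a loser, so that $\delta=b-a>0$. In (1), the gainers contribute at least $mb$ and the losers contribute at least $-ma$. Hence $P(B\mid A)-P(B)\ge m\delta$. If the gainers' values are the lower ones, the same argument with the complement of $B$ gives $P(B\mid A)-P(B)\le -m\delta$. □
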